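# Decision Size of Credal Networks: Linearly Many Binary Decisions Specify Any Set of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Any credal network can be specified by precise uncertain nodes together with decision nodes, which carry all of its imprecision. The known general constructions let the decisions index the compatible Bayesian networks or the extreme probability tables. The number of decision states is then unbounded, even over three binary variables. We ask how many states are really needed when auxiliary precise nodes are allowed. We prove that every credal network over $n$ binary variables is exactly the marginal of a specification with $O(n)$ binary decision nodes, however many compatible networks it has. The order is optimal, as $n$ independent imprecise coins already need $n$ such nodes. The result has a local form: any finite set of tables with $N$ entries can be specified by $O(\log N)$ binary decisions. It is essential that the decision nodes see different things. Under the no-forgetting rule of influence diagrams, and in particular with one decision node, indexing is optimal in the worst case. With two decision nodes, a number of states that depends only on $n$ is enough.

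**Keywords:** Credal Networks, Credal Sets, Decision-Theoretic Specification, Influence Diagrams, Limited Memory, Nearly Additive Set Functions.

## 1 Introduction

A credal network (Section 2) is a finite set of Bayesian networks over a common graph [1, 2]. Antonucci and Zaffalon [3] introduced a language that describes every such set, including those whose local models constrain one another. A *decision-theoretic specification* has uncertain nodes, which are quantified precisely, and decision nodes, about whose behavior nothing is assumed. They showed that replacing the decision nodes by vacuous nodes gives an equivalent separately specified network.

This language isolates the imprecision of a model, so it is natural to ask how much of it a model requires. We measure this by the number of joint states of the decision nodes (Section 3). Its logarithm is the number of bits that are not governed by a precise probability in one realization of the network.

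The possibly large number of decision states is noted in [3, footnote 12]. The transformation of Cano, Cano and Moral [4] and the general constructions of [3] use one state for each compatible network, table or vertex. Indexing $m$ alternatives takes $\lceil\log_2 m\rceil$ binary nodes [3, Sect. 8], and $m$ is not bounded in terms of the number of variables. We know of no earlier construction whose cost is independent of $m$. The closest result points the other way. Valerdi [5] proved that, already in dimension four, some polytopes with $m$ vertices cannot be built in fewer than $\log_2 m$ rounds of Minkowski sums and pairwise convex hulls. In Section 4 we carry this obstruction over to all no-forgetting specifications, and we give a lower bound for arbitrary ones.

Our main contribution (Section 5) is that the dependence on $m$ disappears once the decision nodes have limited memory in the sense of [6], as the language of [3] permits. Any set of tables with $N$ entries is specified exactly by $O(\log N)$ binary decision nodes. The worst-case number of decision bits for $n$ binary variables is therefore $\Theta(n)$, and extensive specifications can be converted node by node (Section 6). In Section 7 we deduce that two decision nodes of bounded size are also enough.

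The construction borrows from the theory of proof checking: the long code [7], masked queries [8], tests of products [9] and the cross-examination of two provers [10]. These tools give guarantees up to an error, whereas we need an equality between credal sets. We obtain it by cancelling the error exactly, with the help of a theorem of Kalton and Roberts [11]. Our results concern expressive power. The auxiliary nodes are very large, and we claim no gain for inference.

Section 8 lists some open questions. All proofs are in Appendix A.

## 2 Basic Notation and Credal Networks

We follow the notation of [3]. A variable $X$ takes values in a finite set $\Omega_X$, and the parents of $X_i$ in a directed acyclic graph (DAG) are denoted by $\Pi_i$. We write CH for the convex hull. A *credal set* is the convex hull of finitely many mass functions.

A *credal network* (CN) over $\mathbf X=(X_1,\dots,X_n)$ is a family of $m$ Bayesian networks (BNs) over $\mathbf X$ with the same DAG, called its *compatible* BNs. Its *strong extension* is the convex hull of their joint mass functions. Since the DAG may be complete, every credal set over $\mathbf X$ is a strong extension. A CN is *extensive* if each table $P(X_i|\Pi_i)$ ranges over a finite set, independently of the other tables.

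## 3 Decision Size of a Specification

**Definition 1 ([3]).** *A decision-theoretic specification is a DAG over uncertain nodes and decision nodes $D_1,\dots,D_T$. For each configuration of its parents, an uncertain node is given a mass function and a decision node is given a non-empty set of allowed states.*

A *strategy* $\mathbf s=(f_1,\dots,f_T)$ assigns an allowed state $f_i(\pi)$ to each parent configuration $\pi$ of each $D_i$. It turns the specification into a BN, whose marginal for a set $\mathbf X$ of uncertain nodes we denote by $P_{\mathbf s}(\mathbf X)$. The uncertain nodes outside $\mathbf X$ are called *auxiliary*.

**Definition 2.** *A specification represents the credal set $K(\mathbf X)$ if $K(\mathbf X)=\mathrm{CH}\{P_{\mathbf s}(\mathbf X)\}_{\mathbf s}$. Its decision size is $\Delta:=\prod_i|\Omega_{D_i}|$, and its number of decision bits is $\log_2\Delta$.*

As in [3, Theorem 2], the added nodes are only marginalized, and no evidence is placed on them.

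If all decision nodes are roots, there are $\Delta$ strategies, so $\Delta$ is at least the number of vertices of $K(\mathbf X)$. Parents can help. Suppose that $P(b|a)$ ranges over an interval for each of $q$ states $a$. There are $2^q$ extreme tables, yet one binary decision node suffices: it observes $A$ and selects an endpoint. This works because the intervals are unrelated. The question is whether a saving is possible under arbitrary constraints.

Auxiliary nodes are needed for any such saving to be independent of $m$. Without them, the number of strategies is bounded in terms of $\Delta$ and $|\Omega_{\mathbf X}|$.

## 4 Lower Bounds on the Decision Size

### 4.1 Arbitrary Specifications

**Theorem 1.** *If $K(\mathbf X)$ is a simplex with $N$ vertices, every specification representing it has $\Delta\ge N$.*

Consider $n$ binary variables with no arcs, each with a probability interval of positive length. The $2^n$ products of extreme mass functions are linearly independent, so the strong extension is a simplex. This CN needs $n$ decision bits, however short the intervals are.

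### 4.2 No-Forgetting Specifications

Call a specification *no-forgetting* if its decision nodes can be ordered so that $D_i$ and its parents are parents of $D_{i+1}$, for each $i<T$. This is the classical rule for influence diagrams. It holds trivially when there is one decision node.

**Theorem 2.** *If $K(\mathbf X)$ has $m$ vertices that are pairwise joined by edges, every no-forgetting specification representing it has $\Delta\ge m$.*

The geometric step of the proof is taken from [5]. For each $m\ge5$, the four-dimensional cyclic polytope has $m$ pairwise adjacent vertices, and it has an affine copy among the mass functions on five states. Thus, already over three binary variables, no-forgetting specifications cannot always improve on indexing the compatible BNs.

## 5 Specification by Panels

We now consider decision nodes that see neither one another nor one another's parents. Let $X$ be a variable with parents $\Pi$, possibly none.

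**Definition 3.** *A panel for $X$ given $\Pi$ consists of: (i) an auxiliary node $Z$ with parents $\Pi$; (ii) auxiliary nodes $Q_i=q_i(Z)$, $i=1,\dots,T$, called questions; (iii) decision nodes $D_1,\dots,D_T$, where $Q_i$ is the only parent of $D_i$ and all states are allowed; (iv) a precise table $P(X|\Pi,Z,D_1,\dots,D_T)$.*

Each strategy induces the table

$$P_{\mathbf s}(x|\pi)=\sum_z P(z|\pi)\,P\big(x\,\big|\,\pi,z,f_1(q_1(z)),\dots,f_T(q_T(z))\big). \tag{1}$$

We say that the panel *represents* the convex hull of these tables.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\{P_v(X|\Pi)\}_{v\in V}$ be a non-empty finite set of tables with $N:=|\Omega_X|\,|\Omega_\Pi|\ge2$ entries each. Then $\mathrm{CH}\{P_v\}_{v\in V}$ is represented by a panel with at most $C\log_2N$ binary decision nodes.*

The theorem assumes nothing about the number of tables, their positivity or the dimension of their hull. The proof gives $C=2^{32}$, which we have not tried to reduce.

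The idea is as follows. Each question is a split of $V$ into two parts. The nodes are meant to agree on some $v$, and each is meant to name the part that contains it. Their few answers do not reveal $v$, but they are enough to draw a single sample from $P_v$. Further answers are spent on consistency tests. If a test fails, $X$ is drawn from a central table of the hull.

Other strategies have to be controlled as well. They can produce a small bias, and any bias can lead outside a hull that is flat or very thin. We show that the bias can be subtracted exactly by changing the table of $X$ only where a test has failed. The change is small enough to leave all probabilities non-negative.

## 6 From Credal Networks to Panels

### 6.1 General Credal Networks

Apply Theorem 3 with $\Pi$ empty to the joint variable $\mathbf X$, and make each $X_i$ a deterministic child of it. Together with Section 4.1 and [3, Theorem 2], this answers our question.

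**Corollary 1.** *The strong extension of every CN over $n$ binary variables is represented by a specification with at most $Cn$ binary decision nodes, and some of these CNs need $n$ decision bits. In particular, every such strong extension is a marginal of that of a separately specified CN whose only imprecise nodes are at most $Cn$ vacuous binary nodes.*

For general variables the upper bound is $C\sum_i\log_2|\Omega_{X_i}|$. Up to a constant factor, arbitrary constraints between local models thus cost no more decision bits than independent imprecise coins.

### 6.2 Extensive Specifications

For extensive CNs the conversion can be done locally.

**Transformation 1.** *For each node $X_i$ of an extensive CN, replace its set of tables by the panel for $X_i$ given $\Pi_i$ provided by Theorem 3, using new auxiliary and decision nodes each time.*

**Corollary 2.** *Transformation 1 represents the strong extension of the CN. It uses $O(\log(|\Omega_{X_i}||\Omega_{\Pi_i}|))$ binary decision nodes for $X_i$, whatever the number of its tables.*

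As an example, take a binary node with $j$ binary parents, each with a positive qualitative influence on it [3, Sect. 5.2]. The extreme tables are the monotone Boolean functions of the parents. Indexing them takes at least $\binom{j}{\lfloor j/2\rfloor}$ binary decision nodes, whereas Transformation 1 takes $O(j)$.

## 7 An Application: Two Decision Nodes

By Theorem 2, one decision node may need arbitrarily many states over a fixed domain. A second node removes this obstruction.

**Theorem 4.** *Every credal set over $N\ge2$ states is represented by a panel with two decision nodes, each with $N^{O(N)}$ states.*

The proof cuts the credal set into small pieces and applies Theorem 3 to each. One node names a piece and answers for its whole panel. The other is asked one of the same questions, as a check.

## 8 Conclusions and Outlooks

We have determined, up to a constant factor, the number of decision bits needed to specify a credal network in the worst case. It is linear in the number of binary variables and does not depend on the number of compatible Bayesian networks. No bound of this kind exists for no-forgetting specifications.

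Three questions remain open. The first is the best constant in Corollary 1. The second is whether a fixed number of decision nodes with $N^{O(1)}$ states is enough. The third concerns the auxiliary nodes. They must grow with $m$, but our questions have $2^{m-1}$ states, and we do not know whether polynomial growth is compatible with $O(\log N)$ decision bits.

## A Proofs of the Theorems

Corollary 1 is immediate. For Corollary 2, summing out the added nodes under any strategy leaves a BN over the original DAG with the tables in Equation (1). A joint mass function is multilinear in the tables, so the convex hull of the joints depends only on the convex hulls of the sets of tables.

### A.1 Proof of Theorem 1

Identify $\Omega_{D_i}$ with a cyclic group. For each parent configuration $\pi$, fix a map $r_i^\pi$ from $\Omega_{D_i}$ to the allowed states that fixes each of them. For a strategy $\mathbf s$ and $\mathbf u\in\prod_i\Omega_{D_i}$, let $\mathbf s+\mathbf u$ have the decision functions $\pi\mapsto r_i^\pi(f_i(\pi)+u_i)$.

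In the joint mass function of $\mathbf s+\mathbf u$, only the factor of $D_i$ depends on $u_i$, and its average over $u_i$ does not depend on $f_i$. Hence $c:=\Delta^{-1}\sum_{\mathbf u}P_{\mathbf s+\mathbf u}(\mathbf X)$ does not depend on $\mathbf s$. Every vertex of the simplex equals $P_{\mathbf s}=P_{\mathbf s+\mathbf 0}$ for some $\mathbf s$. So each of the $N$ barycentric coordinates of $c$ is at least $1/\Delta$, and they sum to one. ∎

### A.2 Proof of Theorem 2

Let $\omega(K)$ be the largest number of pairwise adjacent vertices of a polytope $K$. Then

$$\omega\Big(\sum_jK_j\Big)\le\max_j\omega(K_j),\qquad \omega\Big(\mathrm{CH}\bigcup_jK_j\Big)\le\sum_j\omega(K_j). \tag{2}$$

The first inequality is proved in [5, Sect. 3] when its left side is at least three, and is trivial otherwise. For the second, each vertex of the hull lies in some $K_j$, and an edge of the hull with both ends in $K_j$ is an edge of $K_j$.

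Let $\pi_i$ denote a parent configuration of $D_i$. It includes $(\pi_{i-1},d_{i-1})$. Define a vector $w(\pi_T,d_T)$ whose entry at $\mathbf x$ is the product of the factors of the uncertain nodes, summed over all configurations consistent with $(\mathbf x,\pi_T,d_T)$. Then $P_{\mathbf s}$ is the sum of the $w(\pi_T,d_T)$ for which $d_i=f_i(\pi_i)$ for all $i$. Put $K_T(\pi_T,d_T):=\{w(\pi_T,d_T)\}$ and

$$K_{i-1}(\pi_{i-1},d_{i-1}):=\sum_{\pi_i}\ \mathrm{CH}\bigcup_{d_i}K_i(\pi_i,d_i).$$

Here $\pi_i$ ranges over the extensions of $(\pi_{i-1},d_{i-1})$, or over all configurations if $i=1$, and $d_i$ ranges over the allowed states. Different summands depend on disjoint entries of the decision functions, and convex hulls commute with Minkowski sums. So $K_0=K(\mathbf X)$, and (2) gives $\omega(K_0)\le\prod_i|\Omega_{D_i}|$. ∎

### A.3 Proof of Theorem 3

We may assume $|\Omega_X|\ge2$. Put $K:=\mathrm{CH}\{P_v\}_{v\in V}$ and

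$$k:=\lceil4\log_2N\rceil+10,\quad r:=2^{24},\quad L:=15rk,\quad T:=L+16k,\quad \varepsilon:=2^{-k},\quad \eta:=270\varepsilon .$$

Then $T\le2^{32}\log_2N$, $\;3N^4\eta<1$ and $(1+6N)\eta\le1$.

We first encode panels by polynomials. We then write down a polynomial table whose values under all strategies have convex hull $K$ (Lemma 4), and show that it comes from a panel (Lemma 5).

**Experiments and their polynomials.** Identify the subsets of $V$ with functions $V\to\mathbb F_2$, so that sum is symmetric difference and product is intersection. Introduce real variables $y_S$, for $S\subseteq V$, subject only to $y_{V\setminus S}=1-y_S$.

An *experiment of length $t$* is a random list $(S_1,\dots,S_t)$ of subsets of $V$, defined on a finite probability space with sample point $z$. A *statistic* is a real or vector function $h(z,a)$ of $z$ and of the answers $a\in\{0,1\}^t$. Its *polynomial* is

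$$\langle h\rangle:=\mathbb E_z\sum_a h(z,a)\prod_{i=1}^t y_{S_i}^{a_i}(1-y_{S_i})^{1-a_i}.$$

This is linear in $h$. It is unchanged if positions are reordered, or if positions ignored by $h$ are added or deleted. Running independent experiments on disjoint positions and multiplying their statistics multiplies the polynomials. Choosing an experiment at random averages them.

An experiment of length $T$, with a statistic $h$ whose values are mass functions over $X$, defines a panel as follows. Let $Z=(z,\sigma)$, where $\sigma$ is an independent uniform permutation of $\{1,\dots,T\}$. The question of $D_{\sigma(i)}$ is the unordered pair $\{S_i,V\setminus S_i\}$. The two states of the node name the two sets, by a fixed convention. Put $a_i=1$ if it names $S_i$, and draw $X$ from $h(z,a)$. The experiment and the statistic may depend on $\pi$.

A strategy is then a list of functions $F_1,\dots,F_T:2^V\to\{0,1\}$ with $F_j(V\setminus S)=1-F_j(S)$. It does not depend on $\pi$. It defines a linear functional $E_{\mathbf s}$ on polynomials of degree at most $T$ by

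$$E_{\mathbf s}[y_{S_1}\cdots y_{S_t}]:=\mathbb E_\sigma\prod_{i=1}^tF_{\sigma(i)}(S_i).$$

To see that this is well defined, impose it on monomials in one variable from each complementary pair. Expanding the factors $1-y_S$ then gives it for all lists of sets.

For every statistic of length at most $T$, the value $E_{\mathbf s}\langle h\rangle$ is the expectation of $h$ under $\mathbf s$. The *truthful* strategy for $v$ has $F_j(S)=1$ exactly when $v\in S$. For it, $E_{\mathbf s}$ is evaluation at $y_S=1_{v\in S}$.

**Masked queries and tests.** A *masked query* for $S$ is the experiment $(A,A+S)$ with $A$ uniform. Its *reply* is $a_1+a_2\bmod2$. Let $u_S$ be the polynomial of the reply. Note that $u_{V\setminus S}=1-u_S$.

A *test* is the experiment $(A_1,A_2,A_3,R,R+A_1A_2A_3)$, with $A_1,A_2,A_3,R$ independent and uniform. It is *passed* if $a_5=a_4+a_1a_2a_3 \bmod 2$. Let $\tau$ be the polynomial of the indicator of passing, and put $\theta:=\tau^{rk}$. The truthful strategy for $v$ evaluates $u_S$ to $1_{v\in S}$ and $\theta$ to $1$.

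For a polynomial $g$, let $\|g\|\in[0,\infty]$ be the infimum of the $\xi>0$ for which some experiment of length $L$ has statistics $e,\beta$ with

$$\langle e\rangle=g,\qquad\langle\beta\rangle=\theta,\qquad0\le\beta\le1,\qquad|e|\le\xi\,(1-\beta). \tag{3}$$

The inequalities are required for all $(z,a)$. The polynomials with $\|g\|<\infty$ form a vector space on which $\|\cdot\|$ is a seminorm. Homogeneity is clear. For the triangle inequality, choose the $i$-th of two experiments with probability $\xi_i/(\xi_1+\xi_2)$ and divide $e_i$ by that probability. Taking expectations in (3) gives

$$|E_{\mathbf s}g|\le(1-E_{\mathbf s}\theta)\,\|g\|\qquad\text{whenever }\|g\|<\infty. \tag{4}$$

A *pattern* is a product of at most $20k$ factors $u_S$, with repetitions allowed. It is *contradictory* if its factors include $k$ disjoint triples $(u_{S_1},u_{S_2},u_{S_3})$, each with $S_1S_2S_3=\emptyset$.

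**Lemma 1.** *If $g$ is a contradictory pattern, then $\|\theta g\|\le2^{-21k}$.*

*Proof.* Take one of the triples. Draw $A_1,A_2,A_3,R_0$ independently and uniformly, and put $A_j^0:=A_j$ and $A_j^1:=A_j+S_j$. Enumerate $\{0,1\}^3$, and for its $l$-th element $b$ put

$$R_l:=R_{l-1}+A_1^{b_1}A_2^{b_2}A_3^{b_3}.$$

The eight products sum to $S_1S_2S_3=\emptyset$, so $R_8=R_0$. A *block* is the experiment of length 14 that lists the six sets $A_j^0,A_j^1$ and the sets $R_0,\dots,R_7$.

For each $l$, the five positions $(A_1^{b_1},A_2^{b_2},A_3^{b_3},R_{l-1},R_l)$ are distributed as a test. Let $\rho$ be the fraction of these eight tests that are passed. Let $\alpha$ indicate that the three masked queries $(A_j^0,A_j^1)$ all reply 1. Then $\langle\rho\rangle=\tau$ and $\langle\alpha\rangle=u_{S_1}u_{S_2}u_{S_3}$. If all eight tests are passed, adding their equations shows that the product of the three replies is 0. Hence $\alpha\le8(1-\rho)$.

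Take $r$ independent blocks and put

$$\beta':=\prod_{j=1}^r\rho_j,\qquad e':=\frac1r\sum_{j=1}^r\alpha_j\prod_{i\ne j}\rho_i .$$

Then $\langle\beta'\rangle=\tau^r$ and $\langle e'\rangle=\tau^{r-1}u_{S_1}u_{S_2}u_{S_3}$. Moreover,

$$0\le e'\le\frac8r\sum_j(1-\rho_j)\prod_{i\ne j}\rho_i\le\frac8r(1-\beta').$$

The last step holds because, for independent trials with success probabilities $\rho_j$, exactly one failure is no more likely than at least one.

Do this independently for each of the $k$ triples. Add $k$ further tests, and one masked query for each remaining factor of $g$. The total length is at most $14rk+5k+34k\le L$. Let $\beta$ be the product of the $k$ statistics $\beta'$. Let $e$ be the product of the $k$ statistics $e'$, the indicators of passing the added tests, and the added replies. Then $\langle\beta\rangle=\theta$, $\langle e\rangle=\theta g$ and $0\le e\le(8/r)^k(1-\beta)$. ∎

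**Majorities and decoding.** Let $M_S$ be the polynomial of the majority reply among $4k-1$ independent masked queries for $S$. Expanding over the lists of replies writes $M_S$ as a sum of patterns, each with at least $2k$ factors $u_S$. Also $M_{V\setminus S}=1-M_S$. We write $S^1:=S$ and $S^0:=V\setminus S$.

Fix words $\kappa(x)\in\{0,1\}^{8k}$, for $x\in\Omega_X$, at pairwise Hamming distance at least $2k$. They can be chosen greedily: by Hoeffding's inequality, a ball of radius $2k$ contains a fraction at most $e^{-k}<1/N$ of all words.

For a map $\gamma:V\to\Omega_X$, put $\Gamma_x:=\gamma^{-1}(x)$ and $G_i:=\{v:\kappa(\gamma(v))_i=1\}$. The *decoder* for $\gamma$ makes independent masked queries for $G_1,\dots,G_{8k}$, so it has length $16k$. It returns the state $\hat x$ *in the range of $\gamma$* whose word is nearest to the list of replies, with a fixed rule for ties. Let $H_x^\gamma$ be the polynomial of the indicator of $\hat x=x$. Then $\sum_xH_x^\gamma=1$, and $H_x^\gamma=0$ for $x$ outside the range.

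**Lemma 2.** *(a) For disjoint $S,S'$, we have $\|\theta(M_{S\cup S'}-M_S-M_{S'})\|\le6\varepsilon$. The same bound holds with an extra factor $H_x^\gamma$.*

*(b) For $x$ in the range of $\gamma$, we have $\|\theta(H_x^\gamma-M_{\Gamma_x})\|\le8N\varepsilon$.*

*Proof.* A product of at most three majority polynomials and at most one decoder polynomial expands into at most $2^{20k}$ patterns. If all of them are contradictory, then by Lemma 1 the product, multiplied by $\theta$, has seminorm at most $\varepsilon$.

(a) With $U:=S\cup S'$,

$$M_U-M_S-M_{S'}=\sum_{b\in\{0,1\}^3}(b_3-b_1-b_2)\,M_{S^{b_1}}M_{(S')^{b_2}}M_{U^{b_3}}.$$

Whenever a coefficient is non-zero, the three sets have empty intersection, so all patterns of that term are contradictory. They remain so after multiplication by $H_x^\gamma$. The absolute values of the coefficients sum to 6.

(b) Let $x\ne x'$ be any two states in the range. A list of replies $b$ that is decoded as $x$ differs from $\kappa(x')$ in at least $k$ places $i$. At each of them, $G_i^{b_i}\cap\Gamma_{x'}=\emptyset$. Group each of $k$ such factors with two factors $u_{\Gamma_{x'}}$. This shows that all patterns of $H_x^\gamma M_{\Gamma_{x'}}$ are contradictory, so $\|\theta H_x^\gamma M_{\Gamma_{x'}}\|\le\varepsilon$. Now, with sums taken over the range,

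$$H_x^\gamma-M_{\Gamma_x}=H_x^\gamma\Big(M_{V\setminus\Gamma_x}-\sum_{x'\ne x}M_{\Gamma_{x'}}\Big)+\sum_{x'\ne x}H_x^\gamma M_{\Gamma_{x'}}-\sum_{x'\ne x}H_{x'}^\gamma M_{\Gamma_x}.$$

After multiplication by $\theta$, the first term has seminorm at most $6N\varepsilon$, by repeated use of (a). If its sum is empty, use (a) with $S=S'=\emptyset$. Each of the other two terms contributes at most $N\varepsilon$. ∎

**From near additivity to a measure.** We use the following theorem of Kalton and Roberts [11]. *If $f:2^V\to\mathbb R$ satisfies $f(\emptyset)=0$ and $|f(S\cup S')-f(S)-f(S')|\le\delta$ for all disjoint $S,S'$, then some signed measure $\nu$ on $V$ satisfies $|f(S)-\nu(S)|\le45\delta$ for all $S$.* What matters here is that the constant does not depend on $|V|$. The condition $f(\emptyset)=0$ can be dropped: the other condition gives $|f(\emptyset)|\le\delta$, and it survives resetting $f(\emptyset)$ to zero.

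For $t:V\to[-1,1]$, define the polynomial

$$I(t):=\theta\int_0^1\big(M_{\{t>\xi\}}-M_{\{t<-\xi\}}\big)\,d\xi .$$

**Lemma 3.** *Let $\lambda\ge0$, and let $\varphi$ be a linear functional on the polynomials of degree at most $L$, with $|\varphi(g)|\le\lambda\|g\|$ whenever $\|g\|<\infty$. Then there is a signed measure $\nu=(\nu_v)_{v\in V}$ such that, for all $S$ and $t$,*

$$|\varphi(\theta M_S)-\nu(S)|\le\lambda\eta,\qquad\Big|\varphi(I(t))-\sum_v\nu_vt(v)\Big|\le2\lambda\eta.$$

*Proof.* By Lemma 2(a), the Kalton–Roberts theorem applies to $S\mapsto\varphi(\theta M_S)$ with $\delta=6\lambda\varepsilon$. This gives the first bound. Integrating it gives the second. ∎

**The target polynomial.** Let $d\le N-1$ be the dimension of $K$. Among the tables $P_v$, choose $B_0,\dots,B_d$ spanning a simplex of maximal $d$-dimensional volume, and let $c$ be their average. Write $P_v=\sum_jt_j(v)B_j$ with $\sum_jt_j(v)=1$. Replacing $B_j$ by $P_v$ multiplies the volume by $|t_j(v)|$, so $|t_j(v)|\le1$. In particular, entry by entry,

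$$P_v\le\sum_jB_j\le Nc. \tag{5}$$

Define a table with polynomial entries by

$$p:=c+\sum_{j=0}^dI(t_j)\,(B_j-c).$$

**Lemma 4.** *For every strategy, $E_{\mathbf s}p\in K$. For the truthful strategy for $v$, $E_{\mathbf s}p=P_v$.*

*Proof.* The truthful strategy evaluates $I(t)$ to $t(v)$, which gives the second claim.

For the first, put $\lambda:=1-E_{\mathbf s}\theta\in[0,1]$. By (4), Lemma 3 applies to $\varphi=E_{\mathbf s}$. Both $\theta M_S$ and $\theta(1-M_S)$ are polynomials of non-negative statistics of length at most $L$, so $0\le E_{\mathbf s}(\theta M_S)\le1-\lambda$. The positive and negative parts of $\nu$ therefore satisfy

$$\nu^+(V)\le1-\lambda+\lambda\eta,\qquad\nu^-(V)\le\lambda\eta.$$

Hence $E_{\mathbf s}I(t_j)=\sum_v\nu_v^+t_j(v)+\delta_j$ with $|\delta_j|\le3\lambda\eta$. Since $\sum_j(B_j-c)=0$,

$$E_{\mathbf s}p=c+\sum_v\nu_v^+(P_v-c)+\sum_j(\delta_j+3\lambda\eta)(B_j-c).$$

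The coefficients are non-negative, and their sum is at most $1-\lambda+\lambda(1+6N)\eta\le1$. So $E_{\mathbf s}p$ is a convex combination of $c$, the $P_v$ and the $B_j$. ∎

**Lemma 5.** *For each $\pi$, the column $p(\cdot|\pi)$ is the polynomial of a statistic of length $T$ whose values are mass functions over $X$.*

*Proof.* Fix $\pi$ and omit it from the notation.

*Step 1: a coupling.* We use the standard coupling by exponential clocks (see, e.g., [12]). Let $Y_x$, for $x\in\Omega_X$, be independent standard exponential variables. Let $\gamma(v)$ minimize $Y_x/P_v(x)$ over the support of $P_v$. Then $\Pr(\gamma(v)=x)=P_v(x)$.

The minimum is at most the $P_v$-average of these ratios, and hence at most $\sum_{x'}Y_{x'}$. By (5), a state $x$ in the range of $\gamma$ must therefore have $Y_x/\sum_{x'}Y_{x'}\le Nc(x)$. This ratio has distribution function $1-(1-\xi)^{|\Omega_X|-1}\le N\xi$ on $[0,1]$. Thus

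$$\Pr(x\text{ is in the range of }\gamma)\le N^2c(x). \tag{6}$$

From now on we use only the law of $\gamma$, which lives on a finite set.

*Step 2: the bias is small.* Put

$$g_x:=p(x)-\theta\,\mathbb E_\gamma H_x^\gamma-(1-\theta)c(x)=\sum_jI(t_j)\big(B_j(x)-c(x)\big)-\theta\,\mathbb E_\gamma H_x^\gamma+\theta c(x).$$

Then $\sum_xg_x=0$, and $g_x=0$ if $c(x)=0$. Let $\varphi$ be any functional as in Lemma 3 with $\lambda=1$, and let $\nu$ be its measure. We apply $\varphi$ to the three terms on the right.

- By (5), $\sum_j|B_j(x)-c(x)|\le2Nc(x)$. So the value at the first term is within $4N\eta\,c(x)$ of $\sum_v\nu_v(P_v(x)-c(x))$.
- The numbers $\varphi(\theta H_x^\gamma)$ and $\nu(\Gamma_x)$ both vanish if $x$ is outside the range of $\gamma$. Otherwise they differ by at most $8N\varepsilon+\eta\le N\eta$, by Lemmas 2(b) and 3. By (6), $\varphi(\theta\,\mathbb E_\gamma H_x^\gamma)$ is within $N^3\eta\,c(x)$ of $\mathbb E_\gamma\nu(\Gamma_x)=\sum_v\nu_vP_v(x)$.
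- Since $\theta=\theta M_V+\theta M_\emptyset$, the value $\varphi(\theta)c(x)$ is within $2\eta\,c(x)$ of $\nu(V)c(x)$.

The three approximating values cancel, so

$$|\varphi(g_x)|\le(4N+N^3+2)\,\eta\,c(x)\le3N^3\eta\,c(x).$$

It follows that $\|g_x\|$ is finite. Otherwise, functionals vanishing on all polynomials of finite seminorm would take arbitrarily large values at $g_x$. The Hahn–Banach theorem now gives $\|g_x\|\le3N^3\eta\,c(x)$, which is less than $c(x)/N$ when $c(x)>0$. For each $x$ there is therefore an experiment of length $L$ with statistics $e_x$ and $\beta_x\in[0,1]$ such that

$$\langle e_x\rangle=g_x,\qquad\langle\beta_x\rangle=\theta,\qquad|e_x|\le\frac{c(x)}N(1-\beta_x).$$

If $c(x)=0$, take $e_x=0$ and let $\beta_x$ indicate passing $rk$ independent tests.

*Step 3: cancelling the bias.* Choose $x\in\Omega_X$ uniformly and run its experiment. Independently, draw $\gamma$ and run its decoder on $16k$ further positions. Writing $\mathbf 1_x$ for the degenerate mass function at $x$, put

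$$h:=\beta_x\mathbf 1_{\hat x}+(1-\beta_x)\,c+|\Omega_X|\,e_x\,(\mathbf 1_x-c).$$

The entries of $h$ sum to one. At any state $x'$, the last term has absolute value at most

$$(1-\beta_x)\,c(x)\,|\mathbf 1_x(x')-c(x')|\le(1-\beta_x)\,c(x'),$$

so $h\ge0$. Finally,

$$\langle h(x')\rangle=\theta\,\mathbb E_\gamma H_{x'}^\gamma+(1-\theta)c(x')+g_{x'}-c(x')\sum_xg_x=p(x').\qquad∎$$

By Lemma 5, there is a panel with $T$ binary decision nodes in which each strategy $\mathbf s$ induces the table $E_{\mathbf s}p$. By Lemma 4, the convex hull of these tables is $K$. This proves Theorem 3. ∎

### A.4 Proof of Theorem 4

Let $K$ be the credal set, and choose $B_0,\dots,B_d$ and $c$ as above. Measure differences of points in the affine hull of $K$ by the maximum norm $|\cdot|$ of their barycentric coordinates. Then $c+u\in K$ whenever $|u|\le1/N$.

Let $T=O(N)$ be the number of nodes that the proof of Theorem 3 uses for $2^{3N}$ states, and put $\zeta:=1/(2N(2T+3))$. Cover the coordinate box $[-1,1]^{d+1}$ by $(2/\zeta)^{d+1}$ closed cubes of side $\zeta$. For each cube, consider the mass functions in the affine hull of $K$ whose coordinates lie in it. Call this set a *cell* if it contains a vertex of $K$.

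A cell $W$ is defined by at most $3N$ inequalities, so it has at most $2^{3N}$ vertices. Write each vertex of $K$ in $W$ as a mixture of these, and apply Theorem 3 to the mixing weights. After mixing, we get a panel with auxiliary node $Z^W$, questions $Q_1^W,\dots,Q_T^W$ and mass functions $h^W(z,a)\in W$. It represents the convex hull $K^W\subseteq K\cap W$ of the vertices of $K$ in $W$.

The panel with two nodes is the following.

1. For every cell $W$, draw $Z^W$ and a uniform index $J^W\in\{1,\dots,T\}$, all independently. Toss a fair coin.
2. The first node sees all the $Z^W$. It returns a cell $W_1$ and a list $a\in\{0,1\}^T$.
3. On heads, the second node sees the list $(J^W,Q^W_{J^W})_W$. On tails, it sees an independent copy of that list. It returns a cell $W_2$ and a bit $b$.
4. *Reject* if $W_1\ne W_2$, or if the coin shows heads and $b\ne a_{J^{W_1}}$. The mass function $h$ of $X$ is $c$ on rejection, and $h^{W_1}(Z^{W_1},a)$ otherwise.

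Each node has at most $(2/\zeta)^N2^T=N^{O(N)}$ states. Every vertex of $K$ is attained: both nodes name a cell containing it and follow a strategy that attains it in that cell's panel. It remains to show that $\mathbb Eh\in K$ for every strategy.

Let $\delta$ be the probability of rejection. On tails, $W_1$ and $W_2$ are independent and agree with probability at least $1-2\delta$. So some cell $W$ has $\Pr(W_1=W)\ge1-2\delta$.

Let $a_i^*$ be the bit that the second node would return on its list for heads, with the entry for $W$ replaced by $(i,Q_i^W)$. Given the draws for the other cells, $a_i^*$ is a function of $Q_i^W$ alone. Hence $h^*:=h^W(Z^W,a^*)$ has a mean $P^*\in K^W$. The index $J^W$ and the coin are independent of $(W_1,a,a^*)$, so $\Pr(W_1=W,\ a\ne a^*)\le2T\delta$. Therefore the event

$$\mathcal E:=\{\text{rejection}\}\cup\{W_1\ne W\}\cup\{a\ne a^*\}$$

has probability at most $(2T+3)\delta$.

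Define a random point $R\in K$ as follows. It is $c$ on rejection, a vertex of $K$ in $W_1$ on the rest of $\mathcal E$, and $P^*$ outside $\mathcal E$. The vector $U:=(h-R)-(h^*-P^*)$ vanishes outside $\mathcal E$. On $\mathcal E$ it has norm at most $2\zeta$, because cells have diameter at most $\zeta$. Thus $|\mathbb EU|\le\delta/N$, and

$$\mathbb Eh=\mathbb ER+\mathbb EU=(1-\delta)R'+\delta c+\mathbb EU$$

for some $R'\in K$. If $\delta=0$, this equals $R'$. Otherwise it is a convex combination of $R'$ and $c+\mathbb EU/\delta$, both of which lie in $K$. ∎

## References

[1] F. G. Cozman, Credal networks, Artificial Intelligence 120 (2000) 199–233.

[2] D. D. Mauá, F. G. Cozman, Thirty years of credal networks: specification, algorithms and complexity, International Journal of Approximate Reasoning 126 (2020) 133–157.

[3] A. Antonucci, M. Zaffalon, Decision-theoretic specification of credal networks: a unified language for uncertain modeling with sets of Bayesian networks, International Journal of Approximate Reasoning 49 (2) (2008) 345–361.

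[4] A. Cano, J. Cano, S. Moral, Convex sets of probabilities propagation by simulated annealing on a tree of cliques, in: Proceedings of IPMU '94, 1994, pp. 4–8.

[5] J. L. Valerdi, On minimal depth in neural networks, arXiv:2402.15315, 2024.

[6] S. L. Lauritzen, D. Nilsson, Representing and solving decision problems with limited information, Management Science 47 (9) (2001) 1235–1251.

[7] M. Bellare, O. Goldreich, M. Sudan, Free bits, PCPs, and nonapproximability: towards tight results, SIAM Journal on Computing 27 (3) (1998) 804–915.

[8] M. Blum, M. Luby, R. Rubinfeld, Self-testing/correcting with applications to numerical problems, Journal of Computer and System Sciences 47 (3) (1993) 549–595.

[9] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, Journal of the ACM 45 (3) (1998) 501–555.

[10] L. Fortnow, J. Rompel, M. Sipser, On the power of multi-prover interactive protocols, Theoretical Computer Science 134 (2) (1994) 545–557.

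[11] N. J. Kalton, J. W. Roberts, Uniformly exhaustive submeasures and nearly additive set functions, Transactions of the American Mathematical Society 278 (1983) 803–816.

[12] O. Angel, Y. Spinka, Pairwise optimal coupling of multiple random variables, arXiv:1903.00632, 2019.
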